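# Multilevel neural simulation-based inference without negative weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo lets neural simulation-based inference replace most runs of an expensive simulator by runs of cheaper ones. However, the resulting objective gives some simulations negative weight, so it can reward a model for fitting worse, and training can diverge. In this paper, we determine what it costs to remove this defect. We call an objective *monotone* if it never prefers a pointwise larger loss. We construct positively weighted multilevel training sets, and prove matching lower bounds for all monotone objectives, linear or not, built from adaptively chosen simulations. For losses with a Lipschitz gradient, monotonicity never changes the cost exponent in dimension at most four, and can increase it in every higher dimension. In high dimension, $n$ seed-matched runs reduce a small low-fidelity error $\delta$ to $\delta n^{-1/4}$ rather than $\delta n^{-1/2}$. This is optimal even for linear simulators and quadratic losses.

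## 1 Introduction

Neural simulation-based inference (SBI) fits a likelihood or a posterior to the output of a simulator (Cranmer et al., 2020). When accurate simulations are expensive, it is natural to supplement them with cheaper ones. Hikida et al. (2025) do so by estimating the training loss with multilevel Monte Carlo (MLMC). They prove that the variance of this estimate is controlled by the discrepancies between consecutive simulators.

Their objective subtracts the loss at some of the simulations. A flexible network can therefore lower it by fitting those simulations badly. Hikida et al. observe that training often diverges, and they stabilise it by rescaling and projecting gradients, a step that their theory does not cover. Subtraction causes similar trouble elsewhere. It produces indefinite covariances in multilevel Kalman filters (Hoel et al., 2016) and negative weights in multi-fidelity approximate Bayesian computation (Prescott and Baker, 2020). This raises a basic question: how much of the multilevel gain can be kept by an objective that never rewards a worse fit?

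In this paper, we answer this question with matching upper and lower bounds. Theorem 1 gives the optimal error for every dimension and simulation budget. Theorem 2 converts it into a cost. Suppose that a run with error $\delta$ costs $\delta^{-\gamma}$, that parameters and data together have dimension $d$, and that the loss has a Lipschitz gradient. Then accuracy $\varepsilon$ costs $\varepsilon^{-\kappa}$, up to logarithms at a critical value of $\gamma$, where

$$
\kappa_{\rm signed}=\max\{2,\gamma\},\qquad 
\kappa_{\rm monotone}=\max\Big\{2,\ \gamma,\ \frac{2d}{d+4}+\frac\gamma2\Big\}.
$$

These exponents agree for every $\gamma$ exactly when $d\le4$. Theorem 3 treats high dimension, with constants independent of the number of levels. There the optimal method is simple. It uses the same simulations as MLMC, but applies the telescoping sum to the data instead of the loss.

## 2 Background

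Section 2.1 fixes the training problem. Section 2.2 recalls MLMC and reviews earlier work.

### 2.1 Simulation-based inference

A *seed* $\omega=(\theta,u)$ consists of a parameter drawn from the prior and the random numbers of the simulator. Its law $\mathbb U$ is known. Generators $G^0,\dots,G^L$ of increasing fidelity define a *hierarchy*

$$Z^l(\omega)=(\theta,G^l_\theta(u))\in\mathbb R^d,\qquad Z=Z^L,\qquad \Delta_l=Z^l-Z^{l-1}.$$

Our upper bounds hold for arbitrary maps $Z^l$ of a common seed. We allow $d=\infty$, meaning $\mathbb R^d=\ell^2$ and $1/d=0$.

Neural likelihood estimation (NLE) uses the loss $f_\phi(\theta,x)=-\log q_\phi(x\mid\theta)$. Neural posterior estimation (NPE) uses $f_\phi(\theta,x)=-\log q_\phi(\theta\mid x)$. Both aim to minimise $Pf_\phi$ over $\phi$, where $Pf=\mathbb E f(Z)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r(\mathbb U)$ norm, and $\mu(f)=\int f\,d\mu$.

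### 2.2 Multilevel Monte Carlo method

With independent seeds $\omega^l_i$, the MLMC objective (Heinrich, 2001; Giles, 2008) is

$$
J_{\rm MLMC}(f)=\frac1{n_0}\sum_{i=1}^{n_0}f(Z^0(\omega_i^0))+\sum_{l=1}^L\frac1{n_l}\sum_{i=1}^{n_l}\big[f(Z^l(\omega^l_i))-f(Z^{l-1}(\omega^l_i))\big].
$$

Let $\delta_l$ bound the distance from $Z^{l-1}$ to $Z$. Throughout, $\delta_0=1$ and $0<\delta_l\le\delta_{l-1}/2$. Under the assumptions of Section 4, the root-mean-square error of $J_{\rm MLMC}(f)$ is $O(V)$, where

$$V=\Big(\sum_{l=0}^L\delta_l^2/n_l\Big)^{1/2}.$$

**Related work.** Other multi-fidelity methods for neural SBI avoid subtraction. Krouglova et al. (2026) use transfer learning. Vu et al. (2026) generate synthetic data from a learned residual, and bound the posterior error in terms of the error of that residual model. Positivity has also been restored for particular outputs, such as scalar ensemble forecasts (Gregory and Cotter, 2017) and covariance matrices (Maurais et al., 2023). Jacob and Thiery (2015) show that nonnegativity can be incompatible with exact unbiasedness, whereas we allow bias. The lower bounds of Bakhvalov (1959) and Creutzig et al. (2009) apply to unrestricted algorithms, so they do not separate signed from monotone ones. We know of no earlier determination of the cost of monotonicity.

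Our constructions use two existing ideas. Dividing an increment by its sampling probability comes from randomised MLMC (McLeish, 2011; Rhee and Glynn, 2015), and Jacot (2026) feeds such increments into nonlinear dynamics. Subsampling while preserving moments comes from balanced sampling (Deville and Tillé, 2004) and recombination (Litterer and Lyons, 2012; Hayakawa et al., 2022).

## 3 Methodology

**Monotone objectives.** A *rule* makes finitely many calls $(l,\omega)\mapsto Z^l(\omega)$. It may randomise, and may choose levels and seeds adaptively. It then returns an *objective* $J$, which assigns a real number to each loss. The same simulations serve all losses, and evaluating $J$ is free. All maps are assumed measurable. The rule is *monotone* if

$$f\le g\ \text{ everywhere}\quad\Longrightarrow\quad J(f)\le J(g).$$

The MLMC objective is not monotone, but the class is large. It contains:

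- Averages, trimmed means and medians of means over any positively weighted data set, whether real or synthetic.
- Expectations under any learned generative model, including an NLE surrogate trained by any method.
- Every objective on a vector space of losses that turns losses convex in $\phi$ into convex training problems. Indeed, if $f\le g$, then $\phi\mapsto J(f+\phi^2(g-f))$ is convex and even, so it is smallest at $\phi=0$.

**Extrapolation for NLE and NPE.** Choose a base level $m$ and positive weights $w_m,\dots,w_L$ with sum one. Put $S_l=w_m+\dots+w_l$ and define

$$
Y^m=Z^m,\qquad Y^l=Z^l+\frac{S_{l-1}}{w_l}\Delta_l\ \ (l>m),\qquad 
J_+(f)=\sum_{l=m}^L\frac{w_l}{n_l}\sum_{i=1}^{n_l}f(Y^l(\omega_i^l)).\tag{1}
$$

Each seed-matched pair becomes one training point, which overshoots the finer simulation and leaves $\theta$ unchanged. Since $w_lY^l=S_lZ^l-S_{l-1}Z^{l-1}$, we have $\sum_lw_lY^l=Z$. The bias therefore cancels to first order.

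**Recombination.** In low dimension, cheap runs can also indicate which seeds deserve expensive ones. Let $p$ be a finitely supported probability measure on seeds. Let $X$ map its support into the unit ball, and let $n\ge1$. To *recombine* $(p,X,n)$, we proceed as follows.

1. Divide $[-1,1]^d$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes. For $d=\infty$, use a single cell.
2. For each cell $Q$ of positive mass, split the restriction of $p$ to $\{X\in Q\}$ into $\lceil n\,p(X\in Q)\rceil$ identical measures. This gives at most $2n$ *blocks* $p_B$, each of mass at most $1/n$.
3. Consider the polytope of nonnegative measures on the support of $p_B$ with the same mass and the same integral of $X$. For $d=\infty$, fix only the mass. Independently for each block, draw a vertex $p'_B$ with mean $p_B$.

A vertex has at most $d_*$ atoms, where $d_*=d+1$ for finite $d$ and $d_*=1$ for $d=\infty$.

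For a smoothness index $s\in[1,2]$, define

$$
\rho(n)=n^{-1/2-s/d},\qquad q(n,\delta)=\min\Big\{1,\frac{\delta^s}{\rho(n)}\Big\}^{1/(s+s/d)},\qquad b(n,\delta)=q(n,\delta)^{1+s/d}\rho(n).\tag{2}
$$

Given real numbers $n_0\ge\dots\ge n_L\ge1$, write $q_l=q(n_l,\delta_l)$ and $b_l=b(n_l,\delta_l)$. The levels with $q_l=1$ form an initial segment $\{0,\dots,m\}$.

> **Algorithm 1 (positive multilevel training set)**
>
> 1. Let $p^0$ be the empirical measure of $\lceil n_0\rceil$ independent seeds.
> 2. For $l=1,\dots,m$, run $Z^{l-1}$ on the support of $p^{l-1}$, recombine $(p^{l-1},Z^{l-1},n_l)$, and set $p^l=\sum_Bp'_B$.
> 3. Run $Z^m$ on the support of $p^m$. If $m=L$, return the image $\mu$ of $p^L$ under $Z^L$.
> 4. For each $l>m$, put $r_l=b_l^{1/s}/\sum_{k>m}b_k^{1/s}$ and $w_l=r_lq_l$. Recombine $(p^m,Z^m,n_l/q_l)$ afresh, and select each block independently with probability $q_l$.
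> 5. Form $\mu_l$ by mapping $p_B$ through $Z^m$ for each unselected block, mapping $p'_B$ through $Z^m+\Delta_l/w_l$ for each selected block, and summing.
> 6. Return the probability measure $\mu=\sum_{l>m}r_l\mu_l$.

**Computational cost.** The support of $p^l$ has at most $2d_*n_l$ points. For each $l>m$, Step 5 runs levels $l$ and $l-1$ on at most $2d_*n_l$ seeds in expectation. Algorithm 1 thus makes at most $4d_*n_l$ expected calls to level $l$.

**Optimisation.** Both methods produce ordinary weighted data sets. A lower bound on the loss, or convexity in $\phi$, therefore passes to the objective. Our upper bounds hold with the same proofs for vector-valued $f$, so they also apply to gradients in $\phi$. If the loss is $\sigma$-strongly convex in $\phi$, and $\phi^*$ is a stationary point of $Pf_\phi$, then the trained parameter is within $|\mu(\nabla_\phi f_{\phi^*})|/\sigma$ of $\phi^*$. The same bounds then control the parameter error.

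## 4 Theory

We assess an objective at each fixed loss, as in the variance bounds of Hikida et al. (2025). The *error* of a rule is

$$\sup\ \big(\mathbb E|J(f)-Pf|^2\big)^{1/2},$$

where the supremum is over the admissible hierarchies and losses. We say that a rule *misranks at scale* $\Gamma$ if there are an admissible hierarchy and two fixed admissible losses with

$$Pg=Pf+\Gamma\qquad\text{and}\qquad \mathbb P\big(J(g)\le J(f)\big)\ge\tfrac14 .$$

On this event, the errors of $J$ at $f$ and $g$ differ by at least $\Gamma$. Such a rule therefore has error at least $\Gamma/4$.

**Theorem 1.** *Let $1\le d\le\infty$ and $1\le s\le2$. Call a hierarchy and a loss admissible if:*

- *(A1) Every $Z^l$ takes values in the unit ball, and $\|Z^{l-1}-Z\|_2\le\delta_l$ for $1\le l\le L$.*
- *(A2) The loss is $1$-Lipschitz on $\mathbb R^d$. If $s>1$, it is also differentiable with $|\nabla f(z)-\nabla f(z')|\le|z-z'|^{s-1}$.*

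*Then there are a constant $C$ depending only on $d$ and an absolute constant $c>0$ such that:*

*(i) The objective $J(f)=\mu(f)$ of Algorithm 1 has error at most*

$$C\Big[V+\Big(\sum_{l=0}^Lb_l^{1/s}\Big)^s\Big].$$

*(ii) Let the seeds be uniform on $[0,1]$, and fix $l$ and $n\ge1$. Suppose that a rule makes at most $n$ expected calls to levels $l$ and above on every admissible hierarchy. Then its error is at least $c\,\delta_ln^{-1/2}$. If the rule is monotone, it misranks at a scale of at least $4c\,b(n,\delta_l)$, so its error is also at least $c\,b(n,\delta_l)$.*

The proof is in Appendices A.1 and A.2. The case $s=2$ of (A2) is a global version of the smoothness assumed by Hikida et al., and $s=1$ covers Lipschitz losses built from ReLU networks. Part (ii) allows any number of calls below level $l$.

The first implication is that, for fixed $d$ and $L$, the best monotone rule with $O(n_l)$ calls at each level has error of order

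$$\max_l\big(\delta_ln_l^{-1/2}+b_l\big).$$

The first term is the MLMC error, and the second is the price of monotonicity. For $s=2$,

$$b(n,\delta)=\min\Big\{n^{-\frac12-\frac2d},\ \delta^{\frac{d+2}{d+1}}\,n^{-\frac{d+4}{4(d+1)}}\Big\}.$$

The second implication is a critical dimension. Put $\lambda=(1+s/d)/(s+s/d)\in[1/s,1]$. Then

$$b(n,\delta)=\rho\min\{1,\delta^s/\rho\}^\lambda\le\delta\rho^{1-1/s},\tag{3}$$

with equality when $\delta^s=\rho$. Hence $b(n,\delta)=O(\delta n^{-1/2})$ uniformly in $n$ and $\delta$ if and only if $d\le2s(s-1)$. For $s=2$, this is $d\le4$. We next optimise the allocation of simulations.

**Theorem 2.** *Consider infinite hierarchies $Z^0,Z^1,\dots$ in the unit ball, with seeds uniform on $[0,1]$ and a target $Z$ satisfying $\|Z^{l-1}-Z\|_2\le2^{-l}$. Let a call to level $l$ cost $2^{\gamma l}$, where $\gamma>0$, and let the losses satisfy (A2). Put*

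$$\nu=\Big(\frac12+\frac sd\Big)^{-1},\qquad\kappa=\max\Big\{2,\ \gamma,\ \nu+\frac\gamma s\Big\}.$$

*As $\varepsilon\to0$, the least worst-case expected cost of a monotone rule with error at most $\varepsilon$ has exact order $\varepsilon^{-\kappa}$, unless $\gamma=\max\{2,\nu+\gamma/s\}$. In that case it lies between $c\varepsilon^{-\kappa}$ and $C\varepsilon^{-\kappa}\log^C(1/\varepsilon)$. The constants depend only on $d,s,\gamma$, and Algorithm 1 attains the upper bounds.*

The proof is in Appendix A.3. For $s=2$, the exponent exceeds that of MLMC exactly when

$$\frac{16}{d+4}<\gamma<\frac{4d}{d+4}.$$

For $s=1$ and $d=\infty$, it equals $2+\gamma$, the exponent of single-level Monte Carlo. In that case a monotone rule keeps none of the multilevel gain.

The hard instances in Theorem 1 use discontinuous simulators and localised losses. Our last result shows that neither is needed in high dimension.

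**Theorem 3.** *Let $n_0,\dots,n_L$ be positive integers with $n_l\le n_{l-1}/2$. Call a hierarchy and a loss admissible if:*

- *(B1) $\|Z^{l-1}-Z\|_4\le\delta_l$ for $1\le l\le L$.*
- *(B2) $\nabla f$ is $1$-Lipschitz, $\|\nabla f(Z)\|_4\le1$ and $\operatorname{Var}f(Z)\le1$.*

*Put*

$$a_l=\min\{n_l^{-1/2},\ \delta_ln_l^{-1/4}\},\qquad A=\Big(\sum_{l=0}^La_l^{4/3}\Big)^{3/4}.$$

*(i) Let $m$ be the last level with $n_m^{-1/2}\le8A$. Set $w_l=(A\delta_l^2n_l)^{1/3}$ for $l>m$, and $w_m=1-\sum_{l>m}w_l$. Then $w_m>1/2$, and the objective (1) has error at most $19A$ in every dimension. It makes at most $3n_l$ calls to levels $l$ and above, for every $l$.*

*(ii) There is a dimension $d=O((L+1)n_0)$ in which, under a standard Gaussian prior, every monotone rule that always obeys these limits on calls misranks at scale $cA$. Here $c>0$ is absolute. This holds even if the simulators are linear and the losses are quadratic polynomials.*

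The proof is in Appendix A.4. The hard instances also satisfy the assumptions of Theorem 1 of Hikida et al. (2025), with consecutive generators within $\delta_l$ in their Sobolev norm. Their variance bound therefore has no counterpart for the mean-square error of monotone objectives with constants uniform in the dimension.

## 5 Examples

### 5.1 Two fidelity levels

Suppose that the dimension is high, low-fidelity runs are plentiful, and their error $\delta$ is to be reduced by a factor $K\le1/\delta$. MLMC needs of order $K^2$ high-fidelity runs. By Theorem 3, a monotone rule needs of order $K^4$.

When $\delta$ is well below $n_1^{-1/4}$, the optimal rule gives the $n_1$ pairs a total weight $w\approx\delta n_1^{1/4}$. It replaces each pair $(x^0,x^1)$ by the single point $x^0+(x^1-x^0)/w$.

### 5.2 Time-stepping simulators

A scheme of strong order one has $\gamma=1$, and a scheme of strong order one half has $\gamma=2$. For $s=2$, the optimal worst-case cost exponents are as follows.

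| | Signed | Monotone, $d\le4$ | $d=12$ | $d=36$ | $d=\infty$ |
|---|---|---|---|---|---|
| $\gamma=1$ | 2 | 2 | 2 | 2.3 | 2.5 |
| $\gamma=2$ | 2 | 2 | 2.5 | 2.8 | 3 |

These values are unchanged if the weak order is assumed to be twice the strong order, as is typical of the Euler–Maruyama scheme. See the remark in Appendix A.3.

## 6 Conclusion

We have determined how much of the multilevel gain survives when an objective may not reward a worse fit. For smooth losses, the whole gain survives up to dimension four. Above it, there are hierarchies on which any objective as accurate as MLMC must fail to be monotone.

Our results have several limitations. The lower bounds are worst-case statements about objectives that serve a whole class of losses. They do not restrict a procedure tailored to a small model class, or a stochastic gradient method that never forms a monotone objective. The upper bounds require bounds on the simulator errors and a loss defined at the extrapolated points. They do not guarantee convergence of non-convex training, and we have not tested the methods numerically. The optimal rates for $s>2$ in fixed dimension remain open.

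## References

- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*.
- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Cranmer, K., Brehmer, J. and Louppe, G. (2020). The frontier of simulation-based inference. *PNAS*.
- Creutzig, J., Dereich, S., Müller-Gronbach, T. and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.*
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Gregory, A. and Cotter, C. J. (2017). On the calibration of multilevel Monte Carlo ensemble forecasts. *Q. J. R. Meteorol. Soc.*
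- Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.
- Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Hikida, Y., Bharti, A., Jeffrey, N. and Briol, F.-X. (2025). Multilevel neural simulation-based inference. *NeurIPS*.
- Hoel, H., Law, K. J. H. and Tempone, R. (2016). Multilevel ensemble Kalman filtering. *SIAM J. Numer. Anal.*
- Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.*
- Jacot, A. (2026). Polynomial speedup in diffusion models with the multilevel Euler–Maruyama method. arXiv:2603.24594.
- Krouglova, A. N., Johnson, H. R., Confavreux, B., Deistler, M. and Gonçalves, P. J. (2026). Multifidelity simulation-based inference for computationally expensive simulators. *ICLR*.
- Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*
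- Maurais, A., Alsup, T., Peherstorfer, B. and Marzouk, Y. (2023). Multi-fidelity covariance estimation in the log-Euclidean geometry. *ICML*.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*
- Prescott, T. P. and Baker, R. E. (2020). Multifidelity approximate Bayesian computation. *SIAM/ASA J. Uncertain. Quantif.*
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Vu, T.-L., Nguyen, M.-L., Nguyen, H.-N.-M., Drovandi, C. and Warne, D. J. (2026). Amortised multifidelity neural posterior estimation via stochastic residual correction. arXiv:2612.23451.

# Supplemental Material

Appendices A.1 and A.2 prove the two parts of Theorem 1. Appendices A.3 and A.4 prove Theorems 2 and 3.

## A Proof of theoretical results

### A.1 Proof of Theorem 1(i)

We split the error into the variance from Steps 4 and 5, the variance from Steps 1 and 2, and the bias. Apart from boundedness, we use (A1) only through

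$$\|Z^j-Z^k\|_2\le2\delta_{j+1}\qquad(j<k).\tag{4}$$

Let $Df=\nabla f$ if $s>1$, and $Df=0$ if $s=1$. By (A2),

$$|f(z')-f(z)-Df(z)\cdot(z'-z)|\le|z'-z|^s.\tag{5}$$

**One block.** When $(p,X,n)$ is recombined, every function $g$ of the seed and every admissible $f$ satisfy

$$\mathbb E[p'_B(g)^2]\le n^{-1}p_B(g^2),\qquad|(p'_B-p_B)(f\circ X)|\le Cn^{-1-s/d}.\tag{6}$$

The first bound follows from the Cauchy–Schwarz inequality and $\mathbb Ep'_B=p_B$. For the second, suppose that $d<\infty$. The measure $p'_B-p_B$ annihilates affine functions of $X$, and the cell has diameter at most $4\sqrt d\,n^{-1/d}$, so (5) gives the bound. If $d=\infty$, the measure annihilates constants and $|f\circ X-f(0)|\le1$.

**Variance from extrapolation.** For $l>m$, put

$$g_l=w_l\big[f(Z^m+\Delta_l/w_l)-f(Z^m)\big],\qquad F=f\circ Z^m+\sum_{l>m}g_l .$$

These are deterministic functions of the seed, and $|g_l|\le|\Delta_l|$. Let $I_B$ indicate that block $B$ is selected. Since $r_l/w_l=1/q_l$,

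$$\mu(f)=p^m(f\circ Z^m)+\sum_{l>m}\sum_BI_B\Big[r_l(p'_B-p_B)(f\circ Z^m)+q_l^{-1}p'_B(g_l)\Big],$$

where the inner sum runs over the at most $2n_l/q_l$ blocks of level $l$. Given $p^m$, the summands are independent and $\mathbb E[\mu(f)\mid p^m]=p^m(F)$. Applying (6) with $n=n_l/q_l$ gives

$$
\begin{aligned}
\operatorname{Var}[\mu(f)\mid p^m]&\le\sum_{l>m}\sum_B2q_l\Big[C\Big(\frac{q_l}{n_l}\Big)^{2+2s/d}+\frac{p_B(g_l^2)}{q_ln_l}\Big]\\
&\le C\sum_{l>m}\Big[b_l^2+\frac{p^m(|\Delta_l|^2)}{n_l}\Big].
\end{aligned}\tag{7}
$$

For every fixed bounded $g$, the sequence $p^0(g),\dots,p^m(g)$ is a martingale with mean $\mathbb U(g)$. In particular, $\mathbb E\,p^m(|\Delta_l|^2)\le4\delta_l^2$.

**Variance from recombination.** By (4) and the geometric decay of the $\delta_l$,

$$\|F-f(0)\|_2\le3,\qquad\|F-f\circ Z^{l-1}\|_2\le4\delta_l\quad(1\le l\le m).$$

At step $l$, write $F=f\circ Z^{l-1}+(F-f\circ Z^{l-1})$. Apply the second bound of (6) to the first part, and the first bound to the second part. Summing over the independent blocks and then over the martingale increments yields

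$$\operatorname{Var}[p^m(F)]\le\frac9{n_0}+C\sum_{l=1}^m\Big[\rho(n_l)^2+\frac{\delta_l^2}{n_l}\Big].\tag{8}$$

For these levels, $\rho(n_l)=b_l$.

**Bias.** There is no bias if $m=L$. Otherwise, (5) and $Z-Z^m=\sum_{l>m}\Delta_l$ give

$$|F-f(Z)|\le|Z-Z^m|^s+\sum_{l>m}w_l^{1-s}|\Delta_l|^s .$$

For $l>m$, definition (2) gives $\delta_l^sq_l^{1-s}=b_l$. Using (4), $s\le2$ and $w_{m+1}\le1$, we obtain

$$|\mathbb U(F)-Pf|\le8\sum_{l>m}w_l^{1-s}\delta_l^s=8\sum_{l>m}r_l^{1-s}b_l=8\Big(\sum_{l>m}b_l^{1/s}\Big)^s.\tag{9}$$

Combining (7)–(9) with $(\sum_lb_l^2)^{1/2}\le(\sum_lb_l^{1/s})^s$ completes the proof. ∎

### A.2 Proof of Theorem 1(ii)

We start from a loss whose mean is large because it is correlated with the hidden simulator. We then dominate it by a second loss that looks unrelated to the simulations. An accurate objective must give the second loss a small value, and monotonicity forces it to do the same for the first. The following lemma makes this precise.

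Let $T$ denote the *transcript* of a rule, consisting of its internal randomness, its calls and their answers. The objective $J$ is determined by $T$. We identify real numbers with constant losses, which are always admissible.

**Lemma 4.** *Run a monotone rule on a random hierarchy $H$. Let $\alpha,\alpha',\alpha''$ be random indices for a family of losses, let $\beta$ be a deterministic function of the index, and let $\Gamma>0$. Suppose that:*

*(a) $(H,\alpha,\alpha'')$ is independent of the internal randomness of the rule.*

*(b) The laws of $(T,\alpha')$ and $(T,\alpha'')$ are within $1/10$ in total variation.*

*(c) With probability at least $4/5$, the hierarchy and the losses $f_\alpha,f_{\alpha''}$ are admissible, and*

$$f_\alpha\le f_{\alpha'},\qquad Pf_\alpha\ge\beta(\alpha')+3\Gamma,\qquad Pf_{\alpha''}\le\beta(\alpha'')+\Gamma .$$

*Then the rule misranks at scale $\Gamma$.*

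*Proof.* By (b), the probabilities of the events

$$\{J(f_{\alpha'})\le J(\beta(\alpha')+2\Gamma)\}\quad\text{and}\quad\{J(f_{\alpha''})>J(\beta(\alpha'')+2\Gamma)\}$$

sum to at least $9/10$. After intersecting each with the event in (c), they sum to at least $1/2$. By monotonicity, the first intersection implies $J(f_\alpha)\le J(Pf_\alpha-\Gamma)$. The second implies $J(Pf_{\alpha''}+\Gamma)\le J(f_{\alpha''})$. One of them has probability at least $1/4$. By (a), we can fix admissible values of $H$ and of the relevant index for which the corresponding inequality still has probability at least $1/4$. ∎

Write $\delta=\delta_l$, and let $e$ be the first coordinate vector. Divide $[0,1]$ into $N$ equal intervals and attach independent uniform signs $\xi_1,\dots,\xi_N$ to them. In both constructions below, the levels under $l$ do not depend on $\xi$. The remaining levels equal $Z$, which on interval $j$ depends only on $\xi_j$.

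Let $\mathcal R$ be the set of intervals called at level $l$ or above, so that $\mathbb E|\mathcal R|\le n$. Given $T$, the signs outside $\mathcal R$ are still independent and uniform.

**The bound for all rules.** This part is the argument of Bakhvalov (1959). Take $N=\lceil2n\rceil$. Let the levels under $l$ be zero, and put $Z=\delta\xi_je$ on interval $j$. For $f(z)=z\cdot e$,

$$\mathbb E\operatorname{Var}[Pf\mid T]=\frac{\delta^2(N-\mathbb E|\mathcal R|)}{N^2}\ge\frac{\delta^2}{6n}.$$

This bounds the average mean-square error from below.

**The hierarchy for monotone rules.** Put $q=q(n,\delta)$ and

$$N=\Big\lceil\frac{160n}q\Big\rceil,\qquad h=\frac1{2000}\Big(\frac qn\Big)^{1/d},\qquad R=h\,(40\sqrt n)^{-1/s}.$$

Choose points $z_1,\dots,z_N$ in the ball of radius $1/2$, at mutual distance at least $5h$. For finite $d$, a maximal such set has at least $(10h)^{-d}\ge200n/q\ge N$ points, by comparing volumes. For $d=\infty$, take halves of orthonormal vectors.

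On interval $j$, let the levels under $l$ equal $z_j$, and put

$$Z=z_j+\tfrac12qR\,\xi_je .$$

By (2), $(qR)^s\le q^{s+s/d}\rho(n)\le\delta^s$. Hence (A1) holds for every $\xi$.

**The losses.** Fix a smooth radial function $0\le\chi\le1$ that equals one for $|y|\le1$ and vanishes for $|y|\ge2$, with the same radial profile in every dimension. Put $\psi(y)=(y\cdot e)\chi(2y)$ and

$$\chi_j(z)=\chi\Big(\frac{z-z_j}h\Big),\qquad\psi_j(z)=\psi\Big(\frac{z-z_j}R\Big).$$

The $\chi_j$ have disjoint supports, and $|\psi_j|\le\chi_j$. On interval $j$, we have $\chi_j(Z)=1$ and $\psi_j(Z)=q\xi_j/2$. For $\sigma\in[-2,2]^N$ and $\zeta\in\{\pm1\}^N$, define

$$f_{\sigma,\zeta}=c_1\Big(h^s\sum_j\sigma_j\chi_j+R^s\sum_j\zeta_j\psi_j\Big).$$

The two terms in brackets have gradients bounded by $Cr^{s-1}$ and Hessians bounded by $Cr^{s-2}$ in operator norm. Here $r=h$ and $r=R$ respectively, and $C$ is absolute. Since $r\le1$ and $\min\{r^{s-1},r^{s-2}t\}\le t^{s-1}$, assumption (A2) holds for a small absolute constant $c_1$.

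Set $\beta(\sigma,\zeta)=c_1h^sN^{-1}\sum_j\sigma_j$ and $\Gamma=c_1qR^s/8$. Then

$$Pf_{\sigma,\zeta}=\beta(\sigma,\zeta)+\frac{4\Gamma}N\sum_j\xi_j\zeta_j,\qquad\Gamma=\frac{c_1\,b(n,\delta)}{320\cdot2000^s}.\tag{10}$$

**The comparison.** Independently of everything else, draw uniform signs $\tilde\xi_j$ and independent variables $\sigma_j$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $\xi'$ equal $\tilde\xi$ on $\mathcal R$ and $\xi$ elsewhere. With $v=\mathbf 1_{\mathcal R}/(20\sqrt n)$, put

$$\alpha=(\sigma,\xi),\qquad\alpha'=(\sigma+v,\xi'),\qquad\alpha''=(\sigma,\tilde\xi).$$

Condition (a) is immediate.

For (b), note that $(\sigma,\xi')$ and $(\sigma,\tilde\xi)$ have the same law given $T$. Only the shift $v$, which is determined by $T$, remains. Let $\Phi$ be the square root of the density of $\sigma$. Its partial derivatives are orthogonal in $L^2$ and have norm $\pi/2$. The shift therefore changes the conditional law in total variation by at most

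$$\|\Phi(\cdot-v)-\Phi\|_{L^2}\le\frac\pi2|v|=\frac{\pi}{40}\sqrt{|\mathcal R|/n}.$$

The expectation of this bound is at most $\pi/40<1/10$.

For (c), the identity $h^s/(20\sqrt n)=2R^s$ gives

$$f_{\alpha'}-f_\alpha=c_1R^s\sum_{j\in\mathcal R}\big(2\chi_j+(\tilde\xi_j-\xi_j)\psi_j\big)\ge0 .$$

By (10),

$$Pf_\alpha-\beta(\alpha')=4\Gamma-\frac{16\Gamma|\mathcal R|}{qN}.$$

This is at least $3\Gamma$ when $|\mathcal R|\le10n$, which fails with probability at most $1/10$ by Markov's inequality. Finally, $Pf_{\alpha''}\le\beta(\alpha'')+\Gamma$ when $N^{-1}\sum_j\xi_j\tilde\xi_j\le1/4$. By Chebyshev's inequality, this fails with probability at most $16/N\le1/10$. Lemma 4 and (10) complete the proof. ∎

### A.3 Proof of Theorem 2

Put $\delta_l=2^{-l}$, and note that $\rho(n)=n^{-1/\nu}$.

**Lower bound.** The hierarchies of Appendix A.2 equal $Z$ from level $l$ onwards, so Theorem 1(ii) also applies to infinite hierarchies. Suppose that $n\ge1$ and

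$$c\max\{\delta_ln^{-1/2},\,b(n,\delta_l)\}>\varepsilon .$$

Then a monotone rule with error at most $\varepsilon$ has worst-case expected cost at least $n2^{\gamma l}$. For small $\varepsilon$, we make three choices.

- Taking $l=0$ and $n=(c/(2\varepsilon))^2$ gives a cost of order $\varepsilon^{-2}$.
- Taking $\delta_l\in[2\varepsilon/c,4\varepsilon/c)$ and $n=1$ gives order $\varepsilon^{-\gamma}$.
- Taking $\delta_l^s\in[2\varepsilon/c,8\varepsilon/c)$ and $n=\delta_l^{-s\nu}$ makes $q=1$ and $b=\delta_l^s$. This gives order $\varepsilon^{-\nu-\gamma/s}$.

**Upper bound.** It suffices to attain error $O(\varepsilon)$ for $\varepsilon=2^{-L}$. Replacing $Z$ by $Z^L$ changes $Pf$ by at most $\varepsilon$. The truncated hierarchy satisfies (4), so the proof of Theorem 1(i) applies to it.

Let $t_l=(1+\operatorname{dist}(l,\{0,L/s,L\}))^{-4}$. With $\lambda$ as in (3), define

$$
y_l=\begin{cases}(t_l\varepsilon)^{-\nu},&l\le L/s,\\[2pt]
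\big(\delta_l^{s\lambda}/(t_l\varepsilon)\big)^{\nu/(1-\lambda)},&l>L/s,\end{cases}
\qquad n_l=\sum_{k=l}^L\Big(\frac{\delta_k^2}{t_k^2\varepsilon^2}+y_k\Big).
$$

The second case occurs only if $s>1$, and then $\lambda<1$. The $n_l$ are decreasing and at least one. By (3), both $\delta_ln_l^{-1/2}$ and $b_l$ are at most $t_l\varepsilon$. Since $\sum_lt_l^{1/2}$ is bounded uniformly in $L$, the error is $O(\varepsilon)$.

The expected cost is at most

$$C\sum_l2^{\gamma l}n_l\le C\sum_{k=0}^L2^{\gamma k}\Big(\frac{\delta_k^2}{t_k^2\varepsilon^2}+y_k\Big).$$

Without the factors $t_k$, this sum consists of three geometric progressions.

| Range of $k$ | Value at left end | Value at right end |
|---|---|---|
| $[0,L]$ | $\varepsilon^{-2}$ | $\varepsilon^{-\gamma}$ |
| $[0,L/s]$ | $\varepsilon^{-\nu}$ | $\varepsilon^{-\nu-\gamma/s}$ |
| $[L/s,L]$, if $s>1$ | $\varepsilon^{-\nu-\gamma/s}$ | at most $\varepsilon^{-\gamma}$, since $s\lambda\ge1$ |

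The omitted factors grow at most polynomially in the distance from either end of the range. A non-constant progression therefore contributes at most a constant times its larger end value, which is $O(\varepsilon^{-\kappa})$.

A constant progression contributes its value times a power of $L$. This matters only if its value is $\varepsilon^{-\kappa}$. For the first progression, that requires $\kappa=\gamma=2$. The second is never constant. For the third, it requires $\kappa=\gamma=\nu+\gamma/s$. In both cases $\gamma=\max\{2,\nu+\gamma/s\}$. ∎

**Remark on weak order.** The lower bounds $\varepsilon^{-2}$ and $\varepsilon^{-\nu-\gamma/s}$ persist if we also require $|\mathbb Ef(Z^{l-1})-Pf|\le\delta_l^s$ for all $l$ and all admissible $f$. The first uses exact simulators at every level. The second uses only $q=1$, and we modify Appendix A.2 as follows.

If $\xi_j=1$, put $Z=z_j$ on interval $j$. If $\xi_j=-1$, put $Z=z_j\pm Re/2$ on its two halves. Take $\psi(y)=\frac12\cos(2\pi\,y\cdot e)\chi(2y)$. We still have $|\psi_j|\le\chi_j$ and $\psi_j(Z)=\xi_j/2$, so the proof is unchanged. By symmetry and (5), the weak error is at most $R^s\le\delta_l^s$.

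### A.4 Proof of Theorem 3

**Upper bound.** The level $m$ exists because $n_0^{-1/2}=a_0\le A$. For $l>m$, we have $a_l\le A<n_l^{-1/2}$. Hence $a_l=\delta_ln_l^{-1/4}$ and $w_l=n_l^{1/2}a_l^{2/3}A^{1/3}$. It follows that

$$
\sum_{l>m}w_l\le A\sum_{l>m}\sqrt{n_l}<\frac12,\qquad
\sum_{l>m}\frac{w_l^2}{n_l}\le A^2,\qquad
\sum_{l>m}\frac{\delta_l^2}{n_l}\le A^2,\qquad
\sum_{l>m}\frac{\delta_l^2}{w_l}\le A.\tag{11}
$$

Put $D_l=w_l(Y^l-Z)$, so that $\sum_lD_l=0$. For $l>m$,

$$D_l=S_l(Z^l-Z)-S_{l-1}(Z^{l-1}-Z),$$

and hence $\|D_l\|_4\le2\delta_l$. Also $\|D_m\|_4\le w_m\delta_{m+1}$, where $\delta_{L+1}=0$. Taylor's theorem gives

$$w_lf(Y^l)=w_lf(Z)+\nabla f(Z)\cdot D_l+E_l,\qquad|E_l|\le\frac{|D_l|^2}{2w_l}.$$

Summed over the levels, the first terms have mean $Pf$ and the second have mean zero. We use independence of the seeds for these two, and the triangle inequality for the remainders. By (B2), Hölder's inequality and (11), the error is at most

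$$
\Big(\sum_{l\ge m}\frac{w_l^2}{n_l}\Big)^{1/2}+\Big(\sum_{l\ge m}\frac{\|D_l\|_4^2}{n_l}\Big)^{1/2}+\sum_{l\ge m}\frac{\|D_l\|_4^2}{2w_l}\le\Big(\sqrt{65}+\sqrt{68}+\frac52\Big)A\le19A .
$$

The number of calls to levels $l$ and above is at most $\sum_{j\ge l}n_j+\sum_{j>l}n_j\le3n_l$.

**Lower bound: the construction.** We again use Lemma 4. Put $\tau=1/15$, $\Gamma_0=\tau^2A/100$ and

$$\eta_l=\frac\tau{25}\min\{\delta_l,n_l^{-1/4}\},\qquad t_l=\tau n_l^{-1/4}(a_l/A)^{1/3}.$$

Then $\sum_lt_l^2\le1$, $\sum_l\eta_l^2\le1$, and

$$\sum_lt_l^4n_l=\tau^4,\qquad\sum_lt_l\eta_l=4\Gamma_0,\qquad\sum_l\eta_l^2\le\tfrac45\Gamma_0.\tag{12}$$

For the last inequality, consider the numbers $\min\{\delta_l^2,n_l^{-1/2}\}$. Each is at most $a_l\le A$. They increase with ratio at least $\sqrt2$ on an initial segment, and decrease with ratio at most $1/4$ on the remaining levels. Their sum is thus at most $5A$.

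Let $k=\lceil C_0n_0\rceil$ for a large absolute constant $C_0$, and take $\theta\sim\mathcal N(0,I_k)$ as the seed. Let $U_0,\dots,U_L$ be independent $k\times k$ matrices with independent $\mathcal N(0,1/k)$ entries. Define

$$G^l_\theta=k^{-1/2}(\eta_0U_0\theta,\dots,\eta_lU_l\theta,0,\dots,0)\in(\mathbb R^k)^{L+1},\qquad Z^l=(\theta,G^l_\theta).$$

For $k\times k$ matrices $M,K_0,\dots,K_L$ and $y\in\{0,1\}$, define a loss on points $(\theta,x_0,\dots,x_L)$ by

$$f_{M,K,y}=c_2\Big(\frac{\theta^\top M\theta}k+\sum_l\frac{t_l\,x_l\cdot K_l\theta}{\sqrt k}+y|x|^2\Big),$$

where $c_2$ is a small absolute constant. With $\beta(M,K,y)=c_2\operatorname{tr}(M)/k$,

$$Pf_{M,K,y}=\beta(M,K,y)+\frac{c_2}k\sum_l\Big(t_l\eta_l\langle U_l,K_l\rangle_F+y\,\eta_l^2\|U_l\|_F^2\Big).\tag{13}$$

Let $\Pi_l$ be the orthogonal projection onto the span of the seeds called at level $l$ or above. Its rank is at most $3n_l$. Independently of everything else, draw a copy $\tilde U$ of $U$ and a matrix $M$ with independent standard normal entries. Put

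$$U'_l=\tilde U_l\Pi_l+U_l(I-\Pi_l),\qquad\Lambda=9\sum_lt_l^2\Pi_l,$$

$$\alpha=(M,U,0),\qquad\alpha'=(M+\Lambda,U',1),\qquad\alpha''=(M,\tilde U,1),\qquad\Gamma=c_2\Gamma_0 .$$

Condition (a) is immediate.

**Condition (b).** Given $T$, the matrices $U_l(I-\Pi_l)$ have the same joint law as fresh Gaussian matrices multiplied by $I-\Pi_l$. This is the usual Gaussian conditioning argument (see Bayati and Montanari, 2011), and it follows by induction on the calls. Indeed, a new call reveals about $U_l$ at most $U_lv$, where $v$ is a unit vector determined by the past and orthogonal to the current range of $\Pi_l$. Given the past, $U_lv$ is independent of $U_l(I-\Pi_l-vv^\top)$.

Thus $(M,U')$ and $(M,\tilde U)$ have the same law given $T$, and only the shift $\Lambda$ remains. We have

$$\operatorname{tr}(\Pi_l\Pi_j)\le3\min\{n_l,n_j\}\le3\cdot2^{-|l-j|/2}\sqrt{n_ln_j}.$$

Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, (12) gives

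$$\|\Lambda\|_F^2\le81\cdot3\cdot6\sum_lt_l^4n_l=1458\,\tau^4<\frac1{25}.$$

By Pinsker's inequality, shifting a standard Gaussian matrix by $\Lambda$ changes its law by at most $\|\Lambda\|_F/2<1/10$ in total variation.

**Condition (c).** Consider the event that $\|M\|_F\le2k$ and that, for every $l$,

$$\|U_l\|_{\rm op},\|\tilde U_l\|_{\rm op}\le3,\qquad\Big|\frac{\|U_l\|_F^2}k-1\Big|\le\frac1{100},\qquad\frac{|\langle U_l,\tilde U_l\rangle_F|}k\le\frac1{100}.$$

A $k\times k$ matrix with independent $\mathcal N(0,1/k)$ entries has operator norm above $3$ with probability at most $e^{-k/2}$ (Davidson and Szarek, 2001, Theorem II.13). Each other condition fails with probability $O(k^{-2})$, by Chebyshev's inequality. Since $L+1\le n_0$, the event has probability at least $4/5$ when $C_0$ is large. We work on this event.

The hierarchy is admissible, because $\|\theta/\sqrt k\|_4\le3^{1/4}$ gives

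$$\|Z^{l-1}-Z\|_4\le3^{5/4}\Big(\sum_{j\ge l}\eta_j^2\Big)^{1/2}\le\frac{\delta_l}{50}.$$

The partial derivatives of $G^l-G^{l-1}$ have norm at most $3\eta_l/\sqrt k$, so its $W^{1,4}$ norm is also at most $\delta_l$.

We next check the losses $f_\alpha$ and $f_{\alpha''}$. The term $\theta^\top M\theta/k$ has Hessian norm at most $4$ and variance at most $8$. Its gradient is a centred Gaussian vector with second moment at most $16$. The remaining terms together have bounded Hessian. At $Z$ we have $|x|\le3|\theta|/\sqrt k$, so their value is $O(|\theta|^2/k)$ and their gradient is $O(|\theta|/\sqrt k)$, with absolute constants. Hence (B2) holds for a small absolute $c_2$.

Since $\|U_l-\tilde U_l\|_{\rm op}\le6$,

$$
\begin{aligned}
f_{\alpha'}-f_\alpha&=c_2\sum_l\Big(\frac{9t_l^2|\Pi_l\theta|^2}k+|x_l|^2-\frac{t_l\,x_l\cdot(U_l-\tilde U_l)\Pi_l\theta}{\sqrt k}\Big)\\
&\ge c_2\sum_l\Big(\frac{3t_l|\Pi_l\theta|}{\sqrt k}-|x_l|\Big)^2\ge0 .
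\end{aligned}
$$

Finally, $\operatorname{tr}\Lambda\le27\tau^2\sum_l\sqrt{n_l}\le\sqrt{n_0}$ and $A\ge n_0^{-1/2}$. Thus $\operatorname{tr}(\Lambda)/k\le\Gamma_0/2$ when $C_0$ is large. Equations (12) and (13) now give

$$Pf_\alpha-\beta(\alpha')\ge(3.96-0.5)\Gamma\ge3\Gamma,\qquad Pf_{\alpha''}-\beta(\alpha'')\le(0.04+0.808)\Gamma\le\Gamma .$$

By Lemma 4, the rule misranks at scale $\Gamma=c_2\tau^2A/100$. ∎
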